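# Sufficient Dimension Reduction for Censored Regressions Without a Censoring Model: The Exact Minimax Risk for Hazards Analytic in Time

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Inverse weighting estimates the central subspace of a censored regression without smoothness of the link, but it needs a correct censoring model. Hazard-based estimators avoid that model by assuming smoothness in the predictors. We show that both requirements can be dropped, and that censoring may be informative, under two conditions. The failure and censoring hazards, given the predictors and a latent variable that accounts for their dependence, must be bounded and analytic in time. Every relevant direction must also act on the leading term of the failure hazard at time zero.

Under linearity and coverage conditions, unweighted least squares fits then give an asymptotically normal estimator that is root-$n$ consistent up to logarithmic factors. For standard normal predictors we determine the local minimax risk, including its constant, for every structural dimension. The result holds for fixed dimension $p$ and, under second-order coverage, for $p=o(n)$. When the hazard is positive at time zero, ignorance of the censoring law multiplies the risk by a factor of exact order $\log^2(n/p)$. For very sparse models with second-order coverage we also find the sharp threshold for exact variable selection. Directions that act only after time zero cannot be estimated uniformly.

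**Keywords:** Central subspace; Informative censoring; Minimax risk; Orthogonal polynomials; Sufficient dimension reduction; Variable selection

## 1. Introduction

Survival studies often record many predictors and give little guidance on how they affect the response. Sufficient dimension reduction (SDR) replaces the predictors by a few linear combinations before any model is chosen. Censoring threatens this plan. If dropout depends on the predictors in an unknown way, the analyst seems to need a second high-dimensional regression in order to simplify the first.

Let $Y$ be a survival time and $X\in\mathbb R^p$ a predictor vector. The central subspace $S_{Y|X}$ is the smallest subspace $S$ with $Y\perp\!\!\!\perp X\mid P_SX$, where $P_S$ denotes orthogonal projection. With censoring time $C$, we observe $n$ independent copies of $(X,\tilde Y,\delta)$, where $\tilde Y=\min(Y,C)$ and $\delta=I(Y\le C)$. Without censoring, sliced inverse regression (Li, 1991) and least squares (Li and Duan, 1989) estimate directions of $S_{Y|X}$ with no smoothness of the link. They require only the *linearity condition* that $E(X\mid P_{S_{Y|X}}X)$ be linear.

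Existing methods for censored responses give up part of this generality. Double slicing also picks up the directions that govern censoring, and the correction of Li, Wang and Chen (1999) needs a nonparametric estimate of a conditional survival function. Lu and Li (2011) regress polynomials of the survival time on $X$ with inverse censoring probability weights (ICPW). Their theory needs a correct model for $G_X(t)=P(C\ge t\mid X)$, and they leave open whether a rank estimator, which uses no such model, could serve instead. Xia, Zhang and Xu (2010), Sun et al. (2019) and Zhao, Ma and Lu (2022) avoid the censoring model, and the last of these attains semiparametric efficiency. They assume fixed $p$, smoothness in the predictors or indices, and $Y\perp\!\!\!\perp C\mid X$. For dependent censoring, recent work gives bounds on regression coefficients (Willems, Beyhum and Van Keilegom, 2025) or identifies ratios of effects through exclusion restrictions (Shih, Lo and Wilke, 2026).

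We ask how well $S_{Y|X}$ can be estimated when neither time is assumed to depend on $X$ smoothly or parametrically. We assume instead that the hazards are bounded and analytic in *time*. The article makes three contributions.

First, one explicit polynomial of the observed failure time removes the censoring bias up to an error exponentially small in its degree. Unweighted least squares then estimates directions that act on the hazard at time zero.

Second, for standard normal predictors we find the exact local minimax risk and the exact threshold for selection in very sparse models. Both are attained by spectral methods, under a coverage condition when $p$ grows. The lower bounds persist when censoring is conditionally independent. Thus no estimator, rank-based or otherwise, has risk of order $1/n$ uniformly over these classes.

Third, we show that the restriction to directions acting at time zero cannot be removed.

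Several ingredients are borrowed. Identification from durations near zero goes back, for competing risks, to Heckman and Honoré (1989); see also Abbring and van den Berg (2003) and Lee (2006). Honoré (1990), Ishwaran (1996) and Horowitz (1999) studied related estimation problems in mixed proportional hazards models, with polynomial rates slower than root-$n$. Logarithmic losses are familiar from the estimation of analytic densities (Golubev and Levit, 1996). Hiding a latent variable in a fine partition of a covariate is the device of Robins and Ritov (1997). Our lower bounds combine that device with an explicit censoring mechanism that reproduces a prescribed law of the observed data.

## 2. Sufficient Dimension Reduction Without Censoring Weights

### 2.1 A response transformation that removes censoring bias

Scale time so that follow-up ends at one, that is, $C\le1$. For $\rho>1$, let $D_\rho\subset\mathbb C$ be the interior of the ellipse with foci $0$ and $1$ whose semi-axes sum to $\rho/2$. Fix $\rho$, a constant $M$ and an integer $\alpha\ge1$. We assume the following conditions.

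- **(C1)** There is a latent variable $U$ such that $Y\perp\!\!\!\perp C\mid(X,U)$.
- **(C2)** Given $(X,U)$, the time $Y$ has hazard $t^{\alpha-1}\lambda(t\mid X,U)$ on $[0,1]$, and $C$ has hazard $\kappa(t\mid X,U)$ on $[0,1)$. Both $\lambda$ and $\kappa$ extend analytically in $t$ to $D_\rho$, with modulus at most $M$. Moreover,
$$r(X):=E\{\lambda(0\mid X,U)\mid X\}\ge 1/M .$$

A constant $U$ gives the usual assumption $Y\perp\!\!\!\perp C\mid X$. Otherwise $U$ may be a shared frailty or a set of omitted predictors. The dependence on $(X,U)$ need only be measurable. The case $\alpha=1$ is that of a positive hazard at time zero. Since
$$r(X)=\lim_{t\downarrow0}\alpha t^{-\alpha}P(Y\le t\mid X),$$
the *initial risk* $r(X)$ is a function of $P_{S_{Y|X}}X$, whatever the censoring mechanism.

Let $P_j^{(\alpha-1,0)}$ denote the Jacobi polynomials. The polynomials $\pi_j(t)=(2j+\alpha)^{1/2}P_j^{(\alpha-1,0)}(1-2t)$ are orthonormal on $[0,1]$ for the weight $t^{\alpha-1}$. For an integer $h\ge1$, define
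$$K_h(t)=\sum_{j=0}^{h-1}\pi_j(0)\pi_j(t),\qquad V=V_h=K_h(0)=\alpha\binom{h+\alpha-1}{\alpha}^2,\qquad W=\delta K_h(\tilde Y).\tag{1}$$
For $\alpha=1$ the $\pi_j$ are shifted Legendre polynomials and $V=h^2$.

**Lemma 1.** *Under (C1)–(C2), $|W|\le V$, and for a constant $c=c(\alpha,\rho,M)$,*
$$|E(W\mid X)-r(X)|\le cV^{1/2}\rho^{-h},\qquad |E(W^2\mid X)-Vr(X)|\le cV/h .$$

All proofs are given in the Appendix. The bias of $W$ decays exponentially in $h$, while its variance grows only polynomially.

### 2.2 Least squares estimation of the central subspace

Let $EX=0$, and let $\Sigma=\operatorname{Cov}(X)$ be unknown and nonsingular. Following the iteration of Cook and Li (2002), define $\mathbb B=(\beta_1,\dots,\beta_m)$, for a fixed $m$, by
$$\beta_1=\Sigma^{-1}E\{Xr(X)\},\qquad \beta_{k+1}=\Sigma^{-1}E\{Xr(X)\beta_k^\top X\}.$$
Let $\hat\beta_1$ be the least squares coefficient of $W$ on $X$, without intercept. Let $\hat\beta_{k+1}$ be that of $W\hat\beta_k^\top X$ on $X$, and put $\hat{\mathbb B}=(\hat\beta_1,\dots,\hat\beta_m)$.

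**Theorem 1.** *Fix a law satisfying (C1)–(C2) and $E\|X\|^4<\infty$. Suppose that $n\rho^{-2h}\to0$ and $h^{2\alpha}/n\to0$.*

*(a) The vector $(n/V)^{1/2}\operatorname{vec}(\hat{\mathbb B}-\mathbb B)$ converges to a centered normal vector. The limiting covariance of its first block is $\Sigma^{-1}E\{r(X)XX^\top\}\Sigma^{-1}$.*

*(b) Under the linearity condition, $\operatorname{Span}(\mathbb B)\subseteq S_{Y|X}$. Suppose equality holds (coverage), and let $d=\dim S_{Y|X}$. Then the span of the leading $d$ eigenvectors of $\hat{\mathbb B}\hat{\mathbb B}^\top$ estimates $S_{Y|X}$ with error $O_p\{(V/n)^{1/2}\}$.*

**Corollary 1.** *Under the conditions of Theorem 1(b), including coverage, the number of singular values of $\hat{\mathbb B}$ exceeding $(V/n)^{1/4}$ equals $d$ with probability tending to one.*

Taking $h$ to be a large multiple of $\log n$ gives the rate $(\log n)^\alpha/\sqrt n$. The choice $h=\lceil\log n\log\log n\rceil$ is valid for every $\rho$. For $d=1$, coverage holds whenever $r$ is a strictly monotone function of the index.

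### 2.3 Efficient estimation and the exact minimax risk

From now on $X\sim N(0,I_p)$, and $p$ may depend on $n$. Let $S_0\subseteq S_{Y|X}$ be the orthogonal complement of the directions along which $r$ is almost everywhere constant. Set
$$h(N)=\left\lceil\frac{\log(N\log N)}{2\log\rho}\right\rceil,\qquad\text{so that}\qquad V_{h(N)}\sim\frac1{\alpha!\,(\alpha-1)!}\left(\frac{\log N}{2\log\rho}\right)^{2\alpha}.\tag{2}$$
In this subsection $h=h(n/p)$.

We use Stein's identity, as in Li (1992). Let $\varphi=(\varphi_1,\dots,\varphi_m)^\top$ be smooth functions on $\mathbb R^p$ whose derivatives grow at most polynomially. Let $T_\varphi(x)$ be the $p\times m$ matrix with columns $x\varphi_k(x)-\nabla\varphi_k(x)$, and put
$$B=E\{r(X)T_\varphi(X)\},\qquad \Omega=E\{r(X)\varphi(X)\varphi(X)^\top\}.$$
Let $\hat B$ and $\hat\Omega$ be the sample means of $WT_\varphi(X)$ and $W\varphi(X)\varphi(X)^\top$. Write $B_1$ and $\hat B_1$ when $\varphi$ lists the monomials in $x$ of degree at most $q_1$. Matrix norms are operator norms unless marked otherwise.

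**Proposition 1.** *Under (C1)–(C2), $\operatorname{Span}(B)\subseteq S_0$ for every $\varphi$. For each fixed law, $\operatorname{Span}(B_1)=S_0$ once $q_1$ is large enough. If $n/p\to\infty$, and either $p$ and $q_1$ are bounded or $q_1=1$, then $\|\hat B_1-B_1\|=O_p\{(Vp/n)^{1/2}\}$.*

Thus, for fixed $p$, all of $S_0$ can be estimated with no coverage condition. To attain the optimal constant we weight the moments, in the spirit of Cook and Ni (2005).

1. Compute $\hat B_1$ from the first $n_1=\lceil n(Vp/n)^{1/4}\rceil$ observations. Let $A$ contain its leading $d$ left singular vectors.
2. Let $f(z)$ list the monomials of degree at most $q$ in $\tanh z_1,\dots,\tanh z_d$. Compute $\hat B$ and $\hat\Omega$ from the remaining observations, with $\varphi(x)=f(A^\top x)$.
3. Let $\hat S$ be spanned by the leading $d$ eigenvectors of $\hat B\hat\Omega^{-1}\hat B^\top$. If $\hat\Omega$ is not positive definite, take any $d$-dimensional subspace.

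The loss is $L(S,S')=\frac12\|P_S-P_{S'}\|_F^2$. For subspaces of equal dimension this is the sum of the squared sines of the principal angles.

To define a local minimax risk, fix $d$ and a reference link $r_0:\mathbb R^d\to[2/M,M/2]$ with bounded continuous gradient. Assume that
$$J=E\{\nabla r_0(Z)\nabla r_0(Z)^\top/r_0(Z)\},\qquad Z\sim N(0,I_d),$$
is positive definite. Let $\mathcal P(b)$ be the set of laws satisfying (C1)–(C2) for which some $p\times d$ matrix $\Gamma$ with orthonormal columns gives
$$Y\perp\!\!\!\perp X\mid\Gamma^\top X,\qquad E\big[\{r(X)-r_0(\Gamma^\top X)\}^2\big]\le b^2.\tag{3}$$
The actual link need not be continuous. We show in Appendix A.3 that $S_0=S_{Y|X}=\operatorname{Span}(\Gamma)$ on $\mathcal P(b)$ when $b$ is small, and we consider only such $b$. The upper bounds use one further condition.

- **(C3)** The vectors $E\{\nabla r_0(Z)g(Z)\}$, with $g$ a polynomial of degree at most $q_1$, span $\mathbb R^d$. Either $p$ is bounded or $q_1=1$.

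For bounded $p$, every $r_0$ satisfies (C3) with some $q_1$. The case $q_1=1$ is second-order coverage: the first two risk-weighted moments of $X$ reveal all $d$ directions.

**Theorem 2.** *Let $p>d$ and $n/p\to\infty$.*

*(a) Under (C3), for every $\eta>0$ there are $q$ and $b>0$ such that*
$$\limsup_{n\to\infty}\frac{n}{(p-d)V}\sup_{\mathcal P(b)}E\,L(\hat S,S_{Y|X})\le\operatorname{tr}(J^{-1})+\eta .$$

*(b) For every sufficiently small $b>0$, with the infimum taken over all estimators,*
$$\liminf_{n\to\infty}\frac{n}{(p-d)V}\inf_{\tilde S}\sup_{\mathcal P(b)}E\,L(\tilde S,S_{Y|X})\ge\operatorname{tr}(J^{-1}).$$
*This bound also holds on each of the following subclasses:*

*(i) laws for which $Y\perp\!\!\!\perp C\mid X$ and $Y$ given $X$ is Weibull with shape $\alpha$;*

*(ii) laws for which $U$ is binary and the initial risk has the known smooth form $r(x)=r_0(\Theta^\top x)$ for some matrix $\Theta$.*

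Under (C3), the local minimax risk is therefore asymptotic to
$$\frac{p-d}{n}\cdot\frac{\operatorname{tr}(J^{-1})}{\alpha!\,(\alpha-1)!}\left\{\frac{\log(n/p)}{2\log\rho}\right\}^{2\alpha},\tag{4}$$
as first $n\to\infty$ and then $b\downarrow0$. The estimator uses $d$, $\alpha$ and $\rho$, and depends on $r_0$ only through the choice of $q$ and $q_1$.

For $\alpha=1$, formula (4) has a simple reading. Consider exponential survival times with known link $r_0$, observed without dropout until a small time $t$. The information bound for that study is asymptotic to $(p-d)\operatorname{tr}(J^{-1})/(nt)$. Full follow-up under unknown censoring is thus worth as much as follow-up without dropout until time $\{2\log\rho/\log(n/p)\}^2$.

**Corollary 2.** *Under the conditions of Theorem 2(a), restrict $\mathcal P(b)$, for small $b$, to laws with constant $U$. If $G_X$ is supplied to the estimator, the minimax risk is of order $p/n$. If it is not supplied, the minimax risk is of order $(p/n)\log^{2\alpha}(n/p)$.*

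### 2.4 Sparse estimation and variable selection

We now allow $p$ to exceed $n$, and take $h=h(n/\log p)$. Let $\gamma_j^\top$ be the $j$th row of $\Gamma$. The active set is $\mathcal A=\{j:\gamma_j\ne0\}$. Let $\mathcal P(b,s,\nu)$ consist of the laws in $\mathcal P(b)$ for which (3) holds with
$$|\mathcal A|\le s,\qquad \min_{j\in\mathcal A}\gamma_j^\top J\gamma_j\ge\nu\,\frac{2V\log p}{n}.$$

Put $\omega=s^2V\log p/n$. We modify Step 1 by taking $q_1=1$ and $n_1=\lceil n\omega^{1/2}\rceil$, and by setting to zero the entries of $\hat B_1$ of modulus at most $\omega^{1/8}/s$. After Step 2, for a constant $\nu'$, we select
$$\hat{\mathcal A}=\big\{j:(\hat B\hat\Omega^{-1}\hat B^\top)_{jj}>2\nu'V\log p/n\big\}.$$

**Theorem 3.** *Suppose that $p\to\infty$, $n/\log p\to\infty$, $s\ge d+1$, $\log s=o(\log p)$ and $\omega\to0$.*

*(a) If (C3) holds with $q_1=1$ and $\nu>\nu'>1$, there are $q$ and $b>0$ such that $\sup_{\mathcal P(b,s,\nu)}P(\hat{\mathcal A}\ne\mathcal A)\to0$.*

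*(b) If $0<\nu<1$, then for every sufficiently small $b>0$,*
$$\liminf_{n\to\infty}\ \inf_{\tilde{\mathcal A}}\sup_{\mathcal P(b,s,\nu)}P(\tilde{\mathcal A}\ne\mathcal A)\ge1-\nu .$$
*This bound also holds on each of the subclasses (i) and (ii).*

No sparsity is imposed on the censoring mechanism. It may involve all $p$ predictors, and those that affect censoring alone are excluded by the procedure.

## 3. Scope of the Results

### 3.1 Standard survival models

Let $\Lambda_0(t)$ be a baseline cumulative hazard that behaves like a positive multiple of $t^\alpha$ near zero. Let $m(x)$ be any positive risk score. The proportional hazards, proportional odds and accelerated failure time models have cumulative hazards
$$\Lambda_0(t)m(x),\qquad \log\{1+\Lambda_0(t)m(x)\},\qquad \Lambda_0\{t\,m(x)\}.$$
Their initial risks are proportional to $m$, $m$ and $m^\alpha$. In each case $r(X)$ determines the conditional law of $Y$, so $S_0=S_{Y|X}$.

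The simulation models of Lu and Li (2011) are of the first two types, with $\alpha=4$. Their failure and censoring risk scores are unbounded, so they satisfy (C2) only after those scores are truncated away from zero and infinity.

### 3.2 Directions that act after time zero

Proposition 1 recovers all of $S_0$. A direction outside $S_0$ can be invisible even when its effect on survival is bounded away from zero.

**Theorem 4.** *Let $p\ge d+2$, and fix $\Gamma$ and $r_0$ as in Section 2.3. There are $c>0$ and a family of laws satisfying (C1)–(C2) with constant $U$, each of which has*
$$S_0=\operatorname{Span}(\Gamma),\qquad S_{Y|X}=\operatorname{Span}(\Gamma,v),\qquad E\{v^\top X\,I(Y\le1)\}\ge c$$
*for some unit vector $v\perp\operatorname{Span}(\Gamma)$. Over this family, every estimator of $S_{Y|X}$ has maximal risk at least $1/4$, for every $n$.*

If $G_X$ were known, the displayed moment could be estimated at the root-$n$ rate by ICPW.

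## 4. Discussion

In the classes studied here, knowledge of the censoring law has a precise value. For directions that act at time zero, it saves a logarithmic factor. For other directions, it can make the difference between root-$n$ estimation and the failure of uniform consistency.

These conclusions are compatible with the root-$n$ results of Sun et al. (2019) and Zhao et al. (2022), which assume both conditional independence and a smooth link. Subclasses (i) and (ii) show that the logarithmic loss appears when either assumption is removed.

The results have limitations. Analyticity in time is a substantive assumption, and boundedness excludes an untruncated log-linear risk with normal predictors. The exact constants are proved only for standard normal predictors and known $\alpha$ and $\rho$. Some remainder terms decay only logarithmically, and we have not studied finite-sample performance. Sharp adaptation to $\rho$ and the treatment of unbounded risk scores remain open.

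## Appendix: Proofs

Write $w(t)=t^{\alpha-1}$. Unmarked integrals in $t$ are over $[0,1]$. Constants $c,c',c''$ may change between lines and do not depend on $n$, $p$ or $h$. Note that $D_\rho$ is convex and that $|t|\le\rho$ on it.

We use three classical facts.

- **(F1)** A function analytic and bounded by $M'$ on $D_\rho$ is within $2M'\rho^{-k}/(\rho-1)$, uniformly on $[0,1]$, of a polynomial of degree at most $k$ (Trefethen, 2013, Theorem 8.2).
- **(F2)** A polynomial of degree at most $k$ that is bounded by one on $[0,1]$ is bounded by $\rho^k$ on $D_\rho$, and its derivative is bounded there by $2k^2\rho^k$. This combines the inequalities of Bernstein and Markov.
- **(F3)** $\max_{[0,1]}|\pi_j|=\pi_j(0)=(2j+\alpha)^{1/2}\binom{j+\alpha-1}{j}$ (Szegő, 1975, Theorem 7.32.1).

### A.1 Proof of Lemma 1, and concentration bounds

Fact (F3) gives $|K_h|\le V$ on $[0,1]$ and, by induction on $h$, the formula for $V$ in (1). Orthonormality gives
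$$\int K_h^2w=V,\qquad \int K_hPw=P(0)\quad\text{for polynomials $P$ of degree less than $h$.}$$
In particular, $tK_h$ is orthogonal to $\pi_0,\dots,\pi_{h-2}$. By the Cauchy–Schwarz inequality,
$$\int tK_h^2w=\pi_{h-1}(0)\int tK_h\pi_{h-1}w\le\pi_{h-1}(0)\Big(\int tK_h^2w\Big)^{1/2}.$$
Hence $\int tK_h^2w\le\pi_{h-1}(0)^2\le cV/h$.

By (C1), observed failures have conditional subdensity $w(t)g(t\mid X)$, where
$$g(t\mid X)=E\Big[\lambda(t\mid X,U)\exp\Big\{-\int_0^t(w\lambda+\kappa)\Big\}\,\Big|\,X\Big].$$
By (C2), $g$ is analytic on $D_\rho$ and bounded there by $M\exp(2M\rho^\alpha)$. Also $g(0\mid X)=r(X)$.

Choose $P$ of degree less than $h$ from (F1). Since $\int|K_h|w\le V^{1/2}$,
$$\Big|\int K_hgw-g(0)\Big|\le(1+V^{1/2})\sup_{[0,1]}|g-P|\le cV^{1/2}\rho^{-h}.$$
Cauchy's estimate gives $|g(t)-g(0)|\le ct$ on $[0,1]$. Therefore $|\int K_h^2gw-Vg(0)|\le cV/h$. ∎

We record two consequences, writing $E_n$ for a sample mean. Let $T=T(X)$ be a scalar with $E|T|^k\le k!\,c^k$ for all $k\ge1$. Suppose that $E(W^2T^2)\le v_0V$ for a constant $v_0>0$. Lemma 1 gives $E|WT|^k\le k!\,(c'V)^{k-1}$ for $k\ge3$. For $|z|\le1/(2c'V)$, it follows that
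$$\log E\exp[z\{WT-E(WT)\}]\le z^2v_0V/2+2c'^2|z|^3V^2 .$$
Taking $z=\pm y/(v_0V)$ shows that, for all sufficiently small $y>0$,
$$P\{|E_n(WT)-E(WT)|>y\}\le2\exp\Big\{-\frac{ny^2(1-c''y)}{2v_0V}\Big\}.\tag{A1}$$

Now let $T$ be a matrix with $O(p)$ rows and columns, and suppose that $u^\top Tu'$ satisfies the same moment bound for all unit vectors $u,u'$. Lemma 1, and (A1) applied on $1/4$-nets of the two unit spheres, give
$$\|E(WT)-E(rT)\|\le cV^{1/2}\rho^{-h},\qquad P\{\|E_n(WT)-E(WT)\|>y\}\le e^{cp-c'ny^2/V}.\tag{A2}$$
This applies to $\hat B_1$ when $q_1=1$, and to $\hat B$ and $\hat\Omega$ in Step 2.

### A.2 Proofs of Theorem 1, Corollary 1 and Proposition 1

**Theorem 1.** Let $T$ collect the entries of $X$ and $XX^\top$. The assumptions force $h\to\infty$, so Lemma 1 gives $\operatorname{Cov}(WT)/V\to E(rTT^\top)$. Since $|W|\le V$, the Lindeberg quantity for $WT/V^{1/2}$ at level $\eta$ is at most
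$$cE\big[\|T\|^2I\{\|T\|>\eta(n/V)^{1/2}\}\big]\to0.$$
The bias, multiplied by $(n/V)^{1/2}$, is $O(n^{1/2}\rho^{-h})=o(1)$. Hence
$$(n/V)^{1/2}\{E_n(WT)-E(rT)\}\Rightarrow N\{0,E(rTT^\top)\}.$$
The error $E_n(XX^\top)-\Sigma=O_p(n^{-1/2})$ is negligible on this scale. The delta method proves (a).

Let $\Gamma$ be a basis of $S_{Y|X}$. Under linearity, $E(X\mid\Gamma^\top X)=\Sigma\Gamma(\Gamma^\top\Sigma\Gamma)^{-1}\Gamma^\top X$. Thus $\Sigma^{-1}E\{Xg(\Gamma^\top X)\}\in S_{Y|X}$ whenever the expectation exists. Induction gives $\beta_k\in S_{Y|X}$ for all $k$.

We will repeatedly use the following perturbation bound. Let a matrix $F$ have rank $d$ and $d$th singular value $\sigma_d$, and let $Q$ project onto the orthogonal complement of its column space. Suppose that $\|\hat F-F\|\le\sigma_d/2$. Write the leading $d$ left singular vectors of $\hat F$ as $A=\hat F\hat R\hat D^{-1}$, where $\hat R$ and $\hat D$ contain the corresponding right singular vectors and singular values. Since $QF=0$,
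$$\|QA\|\le2\|\hat F-F\|/\sigma_d.\tag{A3}$$
This completes (b). Corollary 1 follows from (a) and Weyl's inequality. ∎

**Proposition 1.** If $v\perp S_0$, then $r$ is constant along $v$. Gaussian integration by parts in that direction gives $v^\top B=0$.

Conversely, suppose that a unit vector $v$ satisfies $v^\top B_1=0$ for every $q_1$. Use orthonormal coordinates with $x_1=v^\top x$. The operator $x_1-\partial_1$ raises the degree in $x_1$ of a product Hermite polynomial by one. Thus $r$ is orthogonal to all Hermite polynomials that involve $x_1$, and so $v\perp S_0$. The increasing spaces $\operatorname{Span}(B_1)$ therefore reach $S_0$ at a finite $q_1$.

The rate follows from (A2) when $q_1=1$. For bounded $p$ and $q_1$, it follows from Lemma 1 and Chebyshev's inequality. ∎

### A.3 Proofs of the upper bounds

All estimates here are uniform over the class considered. Put $Z=\Gamma^\top X$ and $Q=I-\Gamma\Gamma^\top$.

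Take $\varphi(x)=g(\Gamma^\top x)$ for a fixed polynomial $g$. Then (3) and integration by parts give
$$\Gamma^\top E(rT_\varphi)=E\{\nabla r_0(Z)g(Z)\}+O(b).\tag{A4}$$
Polynomials are dense in Gaussian $L^2$, and $J$ is positive definite. Hence finitely many of the vectors $E\{\nabla r_0(Z)g(Z)\}$ span $\mathbb R^d$. For small $b$, Proposition 1 now gives $S_0=S_{Y|X}=\operatorname{Span}(\Gamma)$.

Under (C3), these polynomials can be chosen of degree at most $q_1$. Their coefficient vectors as polynomials in $x$ have bounded norm, because $p$ is bounded or $q_1=1$. Thus the $d$th singular value of $B_1$ is bounded away from zero.

**Theorem 2(a).** Put $\epsilon^2=Vp/n$, which tends to zero.

*Step 1: the pilot.* We claim that, for each fixed $y>0$,
$$P(\|QA\|>y)=o(\epsilon^2).\tag{A5}$$
The bias of $\hat B_1$ tends to zero. If $q_1=1$, then (A2) and (A3) bound the probability by $\exp(cp-c'p\epsilon^{-3/2})$. If $p$ is bounded, each entry of $\hat B_1$ has fourth central moment
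$$O(V^2/n_1^2+V^3/n_1^3)=O(\epsilon^3),$$
and Markov's inequality applies. This proves (A5).

Condition on a pilot with $\|QA\|\le y$. There is then an orthogonal $d\times d$ matrix $O$ with $\|A-\Gamma O\|\le\sqrt2\,y$.

*Step 2: the information.* Define $J_A=\Gamma^\top B\Omega^{-1}B^\top\Gamma$. With $f_O=f(O^\top Z)$, also define
$$J_q(O)=E(\nabla r_0f_O^\top)\,\{E(r_0f_Of_O^\top)\}^{-1}E(f_O\nabla r_0^\top).$$
Work in $L^2$ of the normal law weighted by $r_0$. For a unit vector $u$, the number $u^\top J_q(O)u$ is the squared norm of the projection of $u^\top\nabla r_0/r_0$ onto the span of $f_O$. These spans increase with $q$ and have dense union, by the Stone–Weierstrass theorem. Thus $u^\top J_q(O)u\uparrow u^\top Ju$. By Dini's theorem, the convergence is uniform in $(u,O)$.

For fixed $q$, the function $f$ and its derivatives are bounded and Lipschitz. The eigenvalues of $\Omega$ are bounded away from zero and infinity, since $1/M\le r\le M$ and $A^\top X\sim N(0,I_d)$. Replace $A$ by $\Gamma O$ and $r$ by $r_0(Z)$, and then integrate by parts. This gives $\|J_A-J_q(O)\|\le c_q(y+b)$.

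Consequently, $J_A$ can be made arbitrarily close to $J$ by taking first $q$ large and then $y$ and $b$ small.

*Step 3: the noise.* Let $v\perp\operatorname{Span}(\Gamma)$ be a unit vector, and let $g=u^\top\varphi$ for a unit vector $u$. Integration by parts along $v$ gives
$$E\{r\,(v^\top X\,g-\partial_vg)^2\}=E\big[r\{g^2+(\partial_vg)^2\}\big].$$
Sum this over an orthonormal basis of $\operatorname{Span}(\Gamma)^\perp$, and use $\|Q\nabla g\|\le c_qy$. We obtain
$$E(rT_\varphi^\top QT_\varphi)\preceq(p-d)\Omega+c_qy^2I.$$
Lemma 1 gives $E(W^2\mid X)\le\{1+o(1)\}Vr$. Since $QB=0$, (A2) and (2) give $\|QE\hat B\|^2\le cV\rho^{-2h}=o(\epsilon^2)$. Using $n_1=o(n)$ and $p-d\ge p/(d+1)$, we conclude that
$$E(\hat B^\top Q\hat B)\preceq\frac{(p-d)V}{n}\big[\Omega+\{c_qy^2+o(1)\}I\big].\tag{A6}$$

*Step 4: the risk.* Let $\hat R$ and $\hat D$ contain the leading $d$ right singular vectors and singular values of $\hat B\hat\Omega^{-1/2}$. When the inverses exist, $\hat B\hat\Omega^{-1/2}\hat R\hat D^{-1}$ is an orthonormal basis of $\hat S$. Hence
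$$L(\hat S,S_{Y|X})=\operatorname{tr}(\hat H\hat B^\top Q\hat B),\qquad \hat H=\hat\Omega^{-1/2}\hat R\hat D^{-2}\hat R^\top\hat\Omega^{-1/2}.$$
The population version $H$ satisfies $\operatorname{tr}(H\Omega)=\operatorname{tr}(J_A^{-1})$, because $B\Omega^{-1}B^\top=\Gamma J_A\Gamma^\top$.

The matrix $B\Omega^{-1/2}$ is bounded and has rank $d$, with $d$th singular value bounded below. Thus $\hat H$ is a uniformly continuous function of $(\hat B^\top\hat B,\hat\Omega)$ near the population values. By (A2), for each fixed $\eta_1>0$, we have $\hat H\preceq H+\eta_1I$ outside an event of probability at most $\exp(cp-c'p/\epsilon^2)=o(\epsilon^2)$.

The loss is at most $d$. Together with (A6), this bounds the conditional risk by
$$\frac{(p-d)V}{n}\big\{\operatorname{tr}(J_A^{-1})+c_q(y^2+\eta_1)+o(1)\big\}.$$
Choose $q$, and then $y$, $b$ and $\eta_1$, as in Step 2. Finally use (A5) to remove the conditioning. ∎

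**Theorem 3(a).** Put $\tau^2=2V\log p/n$, so that $\tau\to0$. By Lemma 1 and (2), all entrywise biases are $o(\tau)$.

Here $B_1=\big(E(rX),\,E\{r(XX^\top-I)\}\big)$. Its rows outside $\mathcal A$ vanish and its second block is symmetric, so it has at most $s(s+1)$ nonzero entries.

Let $y_1=\omega^{1/8}/s$. Then $\tau=o(y_1)$ and $n_1y_1^2/V\ge\omega^{-1/4}\log p$. By (A1) and a union bound, all entries of $\hat B_1-B_1$ have modulus at most $y_1$ with probability tending to one. On that event, the thresholded matrix has zero rows outside $\mathcal A$ and Frobenius error at most $2(s+1)y_1\to0$. So $A$ has zero rows outside $\mathcal A$, and $\|QA\|\to0$ by (A3). Condition on such a pilot, and write $B_j$ and $\hat B_j$ for the $j$th rows of $B$ and $\hat B$.

If $j\notin\mathcal A$, then $B_j=0$ and $\hat B_j=E_n(WX_j\varphi^\top)$. The variable $X_j$ is independent of $(r(X),\varphi(X))$. For each unit vector $u$, Lemma 1 therefore gives
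$$E\big\{(WX_j\varphi^\top\Omega^{-1/2}u)^2\big\}=V\{1+o(1)\}.$$
Fix $1<\nu''<\nu'$. Apply (A1) over all such $j$ and over a sufficiently fine fixed net of vectors $u$. With probability tending to one,
$$\max_{j\notin\mathcal A}\|\hat B_j\Omega^{-1/2}\|^2\le\nu''\tau^2 .$$

For active rows, (A1) and $\log s=o(\log p)$ give $\max_{j\in\mathcal A}\|\hat B_j-B_j\|=o_p(\tau)$. Also $\|B_j\Omega^{-1/2}\|^2=\gamma_j^\top J_A\gamma_j$. By Step 2 above, we can choose $q$ and $b$ so that this is at least $(\nu+\nu')\tau^2/2$ for every $j\in\mathcal A$.

Finally, replacing $\Omega$ by $\hat\Omega$ multiplies all these norms by $1+o_p(1)$, uniformly in $j$. Hence $P(\hat{\mathcal A}=\mathcal A)\to1$. ∎

### A.4 Censoring that reproduces a prescribed law

Fix $0<\sigma\le1$ with $8\sigma\rho^{\alpha-1}\le M$. For a positive function $a(t\mid x)$, define a law $P_a$ of $(X,\tilde Y,\delta)$ as follows. The vector $X$ is standard normal. On $[0,1)$, the cause-specific hazard is $wa$ for failure and $4\sigma$ for censoring. Survivors are censored at time one.

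**Lemma 2.** *Let $S$ be a subspace containing a unit vector $e$. Let $\ell(t\mid x)$ and $a(t\mid x)$ be real polynomials in $t$, measurable in $x$, with $\ell$ depending on $x$ only through $P_Sx$. Suppose that $\ell\ge\sigma+1/M$ on $[0,1]$ and $|\ell|\le M-\sigma$ on $D_\rho$. Suppose also that $u=(a-\ell)/\sigma$ satisfies*
$$u(0\mid x)=0,\qquad |u|\le\tfrac12\quad\text{and}\quad|\partial_tu|\le\sigma\quad\text{on }D_\rho.$$

*(a) The law $P_a$ is the observed-data law of a model satisfying (C1)–(C2), in which $U$ is a fair sign independent of $X$ and $\lambda=\ell+\sigma U$.*

*(b) Consider the models satisfying (C1)–(C2) with constant $U$ and $\lambda=\ell+\sigma\xi(e^\top X)$, for some function $\xi:\mathbb R\to\{-1,1\}$. For every $n$, the law $P_a^n$ is a total variation limit of mixtures of their $n$-sample laws.*

*All these models can be chosen with $Y\perp\!\!\!\perp X\mid P_SX$.*

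*Proof.* For $\xi=\pm1$, define
$$\lambda_\xi=\ell+\sigma\xi,\qquad \kappa_\xi=4\sigma+\sigma w(u-\xi)-\frac{\xi\,\partial_tu}{1+\xi u}.$$
These functions are analytic on $D_\rho$. We have $\kappa_\xi\ge\sigma/2$ on $[0,1]$ and $|\kappa_\xi|\le8\sigma\rho^{\alpha-1}$ on $D_\rho$. Given $X$ and $U=\xi$, draw $Y$ and $C$ independently with hazards $w\lambda_\xi$ and $\kappa_\xi$, and truncate $C$ at one. After time one, give $Y$ the hazard $w(t)\lambda_\xi(1\mid X)$.

Let $R=\exp\{-\int_0^t(wa+4\sigma)\}$. By construction,
$$w\lambda_\xi+\kappa_\xi=-\partial_t\log\{R(1+\xi u)\}.$$
Since $u(0\mid x)=0$, the probability of being at risk given $X$ and $U=\xi$ is $R(1+\xi u)$. Its average over $\xi$ is $R$. The average failure subdensity is
$$\tfrac12\sum_{\xi=\pm1}w(\ell+\sigma\xi)R(1+\xi u)=w(\ell+\sigma u)R=waR .$$
These two functions determine the observed-data law, which proves (a).

For (b), split $\mathbb R$ into intervals of length $1/k$ and assign them independent fair signs. Let $\xi(\cdot)$ be the resulting step function. For each realization, use the hazards above with $\xi=\xi(e^\top X)$. With probability at least $1-n^2/k$, the values $e^\top X_1,\dots,e^\top X_n$ fall in distinct intervals. Given such predictors, the $n$ signs are independent and fair under the mixture, exactly as in (a). The mixture is therefore within $n^2/k$ of $P_a^n$ in total variation. Let $k\to\infty$. ∎

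For a bounded loss whose target is determined by $S$, the lemma has the following consequence. The supremum of an estimator's risk over the models in (b) is at least its risk under $P_a^n$.

### A.5 Proofs of the lower bounds

**A least favorable family.** Let $N=n/p$ for Theorem 2 and $N=n/\log p$ for Theorem 3. Fix $0<\eta<1/3$, and set
$$h'=\left\lfloor\frac{(1-3\eta)\log N}{2\log\rho}\right\rfloor,\qquad V'=V_{h'},\qquad \psi=K_{h'}/V',$$
$$\zeta=N^{-(1-2\eta)/2},\qquad \vartheta=N^{-(1-\eta)/2}.$$
Then $\psi(0)=1$, $|\psi|\le1$ on $[0,1]$, and $\int\psi^2w=1/V'$. Moreover $V'/V\to(1-3\eta)^{2\alpha}$.

Split $x$ into $x'\in\mathbb R^d$ and $x''\in\mathbb R^{p-d}$. For a $(p-d)\times d$ matrix $\theta$ with $\|\theta\|_F\le\vartheta$, put
$$r_\theta(x)=r_0(x'+\theta^\top x''),\qquad \Delta=r_\theta(x)-r_0(x'),\qquad \Gamma_\theta=\binom{I_d}{\theta}(I_d+\theta^\top\theta)^{-1/2}.$$
Choose a smooth function $\chi$ with $\chi(y)=y$ on $[-1,1]$, $|\chi|\le2$ and $0\le\chi'\le1$. Define
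$$a_\theta(t\mid x)=r_\theta(x)+\zeta\chi(\Delta/\zeta)\{\psi(t)-1\}.$$
Where $|\Delta|\le\zeta$, this equals $r_0(x')+\Delta\psi(t)$. The effect of $\theta$ on the observed hazard is thus damped by $\psi$. Since $r_0$ is Lipschitz, the normal tail bound gives
$$P(|\Delta|>\zeta)\le c\exp(-c'N^\eta).\tag{A7}$$

Fix a small $\sigma\le b/2$. Apply Lemma 2 with $\ell=r_\theta$, $a=a_\theta$ and $S=\operatorname{Span}(\Gamma_\theta)$. By (F2), both $|u|$ and $|\partial_tu|$ are at most $c\zeta h'^2\rho^{h'}/\sigma$ on $D_\rho$. This tends to zero, so the hypotheses hold for large $n$.

The $L^2$ distance between $r_\theta(X)$ and $r_0(\Gamma_\theta^\top X)$ is $O(\vartheta^2)$. Hence all the resulting models lie in $\mathcal P(b)$ and have central subspace $\operatorname{Span}(\Gamma_\theta)$. Those from Lemma 2(b) belong to subclass (i), and those from Lemma 2(a) to subclass (ii). It therefore suffices to prove the lower bounds for the laws $P_{a_\theta}^n$.

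**Theorem 2(b).** Let $\theta_j\in\mathbb R^d$ be the $j$th row of $\theta$. Its Fisher information in one observation is
$$I_j(\theta)=E\int\frac{(\partial_{\theta_j}a_\theta)(\partial_{\theta_j}a_\theta)^\top}{a_\theta}\,wR\,dt,$$
where $R\le1$ is the conditional probability of being at risk. We have
$$\partial_{\theta_j}a_\theta=x''_j\,\nabla r_0(x'+\theta^\top x'')\,\big[1+\chi'(\Delta/\zeta)(\psi-1)\big].$$
The bracket equals $\psi$ when $|\Delta|\le\zeta$, and always has modulus at most one. Also $a_\theta\ge r_\theta-4\zeta$. By (A7) and the Cauchy–Schwarz inequality, the event $|\Delta|>\zeta$ contributes $o(1/V')$.

The function $\nabla r_0\nabla r_0^\top/r_0$ is bounded and continuous, and $E\|\theta^\top X''\|^2\le\vartheta^2\to0$. Since $X''_j$ is independent of $X'$, it follows that
$$I_j(\theta)\preceq\{1+o(1)\}J/V'\qquad\text{uniformly in $j$ and $\theta$.}$$

Give the entries of $\theta$ independent priors with density $l^{-1}\cos^2\{\pi y/(2l)\}$ on $[-l,l]$, where $l=\vartheta/(pd)^{1/2}$. The prior information of each entry is
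$$\pi^2/l^2=\pi^2d\,nN^{-\eta}=o(n/V').$$
The van Trees inequality states that the Bayes mean squared error matrix dominates the inverse of the sum of the average sample information and the prior information (see Gill and Levit, 1995). Apply it to each row, conditionally on the other rows, and sum the traces. Every estimator $\tilde\theta$ then has Bayes risk
$$E\|\tilde\theta-\theta\|_F^2\ge\{1-o(1)\}(p-d)V'\operatorname{tr}(J^{-1})/n.\tag{A8}$$

Given $\tilde S$, take $\tilde\theta$ to be the lower left $(p-d)\times d$ block of $P_{\tilde S}$. The corresponding block of $\Gamma_\theta\Gamma_\theta^\top$ is $\theta(I+\theta^\top\theta)^{-1}$, which is within $\vartheta^3$ of $\theta$ in Frobenius norm. Projection matrices are symmetric, so
$$\|\tilde\theta-\theta\|_F\le L\{\tilde S,\operatorname{Span}(\Gamma_\theta)\}^{1/2}+\vartheta^3 .$$
Since $\vartheta^3=o(N^{-1/2})$, Minkowski's inequality transfers (A8) to the loss $L$. Let $\eta\downarrow0$. ∎

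**Theorem 3(b).** Fix $\nu<\nu_1<1$, and choose $v\in\mathbb R^d$ with $v^\top Jv=2\nu_1V\log p/n$. Consider the $p-d$ matrices $\theta$ that have one row equal to $v^\top$ and all other rows zero. For large $n$ we have $\|v\|\le\vartheta$, and the corresponding models lie in $\mathcal P(b,s,\nu)$. Their active sets are distinct and have size $d+1$.

The Kullback–Leibler divergence from the law with $\theta=0$ satisfies
$$\operatorname{KL}(P_{a_\theta}\|P_{a_0})=E\int\Big(a_\theta\log\frac{a_\theta}{a_0}-a_\theta+a_0\Big)wR\,dt\le E\int\frac{(a_\theta-a_0)^2}{2\min(a_\theta,a_0)}\,w\,dt .$$
On $|\Delta|\le\zeta$ we have $a_\theta-a_0=\Delta\psi$. By dominated convergence, $E\{\Delta^2/r_0(X')\}=\{1+o(1)\}v^\top Jv$. On $|\Delta|>\zeta$ we have $|a_\theta-a_0|\le5|\Delta|$, so by (A7) that event contributes $o(\|v\|^2/V')$. Therefore
$$n\operatorname{KL}(P_{a_\theta}\|P_{a_0})\le\{1+o(1)\}\,\nu_1(V/V')\log p .$$

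By Fano's inequality, the average probability of selecting a wrong set is at least
$$1-\frac{n\max_\theta\operatorname{KL}(P_{a_\theta}\|P_{a_0})+\log2}{\log(p-d)}\ \ge\ 1-\nu_1(1-3\eta)^{-2\alpha}-o(1).$$
Let $\eta\downarrow0$ and $\nu_1\downarrow\nu$. ∎

### A.6 Proofs of Corollary 2 and Theorem 4

**Corollary 2.** The statement for unknown $G_X$ follows from Theorem 2, because the models of Lemma 2(b) have constant $U$.

If $G_X$ is known, fix a small $t_0>0$ and replace $W$ by
$$W^\circ=\alpha t_0^{-\alpha}\,\delta I(\tilde Y\le t_0)/G_X(\tilde Y).$$
This variable is bounded, since $G_X\ge e^{-M}$. Its conditional mean is $r^\circ(X)=\alpha t_0^{-\alpha}P(Y\le t_0\mid X)$, which is a function of $\Gamma^\top X$ within $ct_0$ of $r(X)$. The proof of Theorem 2(a) now applies with $r^\circ$ in place of $r$, with no bias, and with $V$ replaced by a constant upper bound on $W^\circ$. It gives risk $O(p/n)$.

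For the matching lower bound, use failure hazard $wr_\theta$ and the known constant censoring hazard $4\sigma$. Each row of $\theta$ has bounded information. The van Trees argument in A.5 then gives risk at least $cp/n$. ∎

**Theorem 4.** Let $v_1,v_2$ be orthonormal vectors orthogonal to $\operatorname{Span}(\Gamma)$. For $v\in\{v_1,v_2\}$, set
$$\ell(t\mid x)=r_0(\Gamma^\top x)+\frac{\sigma^2t}{2\rho}\tanh(v^\top x),\qquad a(t\mid x)=r_0(\Gamma^\top x).$$
Then $u=-\sigma t\tanh(v^\top x)/(2\rho)$. For small $\sigma$, Lemma 2(b) applies with $S=\operatorname{Span}(\Gamma,v)$ and a unit vector $e\in\operatorname{Span}(\Gamma)$. Let the family consist of all the resulting models.

In each model, the initial risk is a function of $\Gamma^\top X$ within $\sigma$ of $r_0(\Gamma^\top X)$. By (A4), $S_0=\operatorname{Span}(\Gamma)$ when $\sigma$ is small.

For fixed $\Gamma^\top X$, the derivative of $P(Y\le1\mid X)$ with respect to $v^\top X$ is at least $c'\operatorname{sech}^2(v^\top X)$, whatever the signs. Integration by parts gives $E\{v^\top X\,I(Y\le1)\}\ge c>0$. Thus $S_{Y|X}$ strictly contains $\operatorname{Span}(\Gamma)$, and so it equals $\operatorname{Span}(\Gamma,v)$.

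The law $P_a$ is the same for $v_1$ and $v_2$. The two central subspaces $S_1,S_2$ satisfy $L(S_1,S_2)=1$, and $L^{1/2}$ is a metric. Hence $L(\tilde S,S_1)+L(\tilde S,S_2)\ge1/2$ for every $\tilde S$. Take expectations under $P_a^n$ and apply Lemma 2(b). ∎

## REFERENCES

- Abbring JH, van den Berg GJ. The identifiability of the mixed proportional hazards competing risks model. *Journal of the Royal Statistical Society, Series B*. 2003; 65:701–710.
- Cook RD, Li B. Dimension reduction for conditional mean in regression. *Annals of Statistics*. 2002; 30:455–474.
- Cook RD, Ni L. Sufficient dimension reduction via inverse regression: a minimum discrepancy approach. *Journal of the American Statistical Association*. 2005; 100:410–428.
- Gill RD, Levit BY. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*. 1995; 1:59–79.
- Golubev GK, Levit BY. Asymptotically efficient estimation for analytic distributions. *Mathematical Methods of Statistics*. 1996; 5:357–368.
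- Heckman JJ, Honoré BE. The identifiability of the competing risks model. *Biometrika*. 1989; 76:325–330.
- Honoré BE. Simple estimation of a duration model with unobserved heterogeneity. *Econometrica*. 1990; 58:453–473.
- Horowitz JL. Semiparametric estimation of a proportional hazard model with unobserved heterogeneity. *Econometrica*. 1999; 67:1001–1028.
- Ishwaran H. Uniform rates of estimation in the semiparametric Weibull mixture model. *Annals of Statistics*. 1996; 24:1572–1585.
- Lee S. Identification of a competing risks model with unknown transformations of latent failure times. *Biometrika*. 2006; 93:996–1002.
- Li KC. Sliced inverse regression for dimension reduction. *Journal of the American Statistical Association*. 1991; 86:316–327.
- Li KC. On principal Hessian directions for data visualization and dimension reduction: another application of Stein's lemma. *Journal of the American Statistical Association*. 1992; 87:1025–1039.
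- Li KC, Duan N. Regression analysis under link violation. *Annals of Statistics*. 1989; 17:1009–1052.
- Li KC, Wang JL, Chen CH. Dimension reduction for censored regression data. *Annals of Statistics*. 1999; 27:1–23.
- Lu W, Li L. Sufficient dimension reduction for censored regressions. *Biometrics*. 2011; 67:513–523.
- Robins JM, Ritov Y. Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine*. 1997; 16:285–319.
- Shih JH, Lo SMS, Wilke RA. Nonparametric regression with dependent censoring or competing risks. 2026; arXiv:2603.22914.
- Sun Q, Zhu R, Wang T, Zeng D. Counting process-based dimension reduction methods for censored outcomes. *Biometrika*. 2019; 106:181–196.
- Szegő G. *Orthogonal Polynomials*. 4th ed. Providence: American Mathematical Society; 1975.
- Trefethen LN. *Approximation Theory and Approximation Practice*. Philadelphia: SIAM; 2013.
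- Willems I, Beyhum J, Van Keilegom I. Bounds for the regression parameters in dependently censored survival models. 2025; arXiv:2503.11210.
- Xia Y, Zhang D, Xu J. Dimension reduction and semiparametric estimation of survival models. *Journal of the American Statistical Association*. 2010; 105:278–290.
- Zhao G, Ma Y, Lu W. Efficient estimation for dimension reduction with censored survival data. *Statistica Sinica*. 2022; 32:2359–2380.
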